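# Private Distance Sketches with Additive Error Linear in 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curator holds a bit vector for each of $n$ users. It wants to publish sketches that reveal all pairwise distances while hiding every individual bit. Kenthapadi, Korolova, Mironov and Mishra did this with a noisy Johnson-Lindenstrauss projection. At relative error $\alpha$, their estimates of squared distance have additive error $\tilde O(1/(\alpha\epsilon^2))$. We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm that publishes sketches of the same dimension with additive error $O(\log^{3/2}n\,\sqrt{\log(1/\delta)}/(\alpha\epsilon))$. The bound holds for all pairs at once and for any number of attributes. We also prove a lower bound of $\Omega(\log n/(\alpha\epsilon))$, so the dependence on $\alpha$ and $\epsilon$ is optimal. A variant has error linear in $1/\epsilon$ under pure differential privacy. The sketches are computed jointly, and this is necessary: every method that sketches users separately has error of order at least $1/\epsilon^2$.

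## 1 Introduction

Clustering and nearest-neighbor search need only the distances between users. A data collector can therefore support these tasks by publishing approximate distances, provided that the publication does not expose anyone's attributes.

Kenthapadi, Korolova, Mironov and Mishra [18] showed how to do this with differential privacy for each attribute of each user. They multiply every user's vector by a public random matrix and add Gaussian noise of scale $\sigma=\Theta(\sqrt{\log(1/\delta)}/\epsilon)$. By their main theorem, every squared distance $D$ can then be recovered to within
$$\alpha D+O(\sigma^2\log n/\alpha).$$
With the projection tuned to $D$, the standard deviation of the estimate is $4\sigma\sqrt D$.

Later work made such sketches faster and purely private [24, 26], but the additive error stayed at least quadratic in $1/\epsilon$. Algorithms that process the whole data set together can have a better dependence on $\epsilon$ [5, 11]. Their guarantees are averages over pairs, however, and they grow with the number of attributes rather than with the distance being estimated. Ghazi, Kumar, Manurangsi and Steinke [11] left a bound on the maximum error as an open problem. We ask how small the additive error can be when every pair must be accurate.

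**Contributions:** We replace $\sigma^2$ by $\sigma$. Our algorithm publishes a vector of dimension $O(\alpha^{-2}\log n)$ for each user, and every squared distance $D$ is preserved to within
$$\alpha D+O(\sigma\log^{3/2}n/\alpha)$$
(Theorems 1 and 2). For $\delta\le 1/n$, the regime considered in [18], this improves their additive term by a factor of $\Omega(1/\epsilon)$. With other parameters, the algorithm has error $\tilde O(\sqrt{\sigma D}+\sigma)$ at all distances simultaneously. Unsquared Euclidean distances then have purely additive error $\tilde O(1/\sqrt\epsilon)$. Theorem 3 gives additive error linear in $1/\epsilon$ with $\delta=0$.

We also compare the algorithm with the alternatives. Every method that sketches each user separately, including those of [18, 24, 26], has additive error $\Omega(1/\epsilon^2)$ (Proposition 1). Every private algorithm has additive error $\Omega(\log n/(\alpha\epsilon))$ (Theorem 4). Both bounds assume a small $\delta$ and enough attributes.

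Our starting point is a known online learner that finds all pairwise inner products after a few corrections per user *on average*. This is not enough for privacy, because one user may take part in almost every correction. The new ingredient is a chain of *proxies* for such a user. Each proxy is assembled from other users' vectors, and it depends on each of them much more weakly than the previous proxy did. The chain turns the average bound into a bound for every user, at the cost of one logarithm.

## 2 Preliminaries

We fix the model and the measure of error, and recall the results we use.

### 2.1 User representation

There are $n\ge2$ users. User $i$ is a vector $x_i\in\{0,1\}^d$, the $i$th row of a matrix $X$. As in [18], one curator holds all of $X$. We write $D_{ij}=\|x_i-x_j\|_2^2$, which is also the Hamming distance.

### 2.2 Utility measure

Estimates $\hat D_{ij}$ are *$(\alpha,A)$-accurate* if
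$$|\hat D_{ij}-D_{ij}|\le\alpha D_{ij}+A\qquad\text{for all }i\ne j.$$
The failure probability is denoted by $\zeta\in(0,1/2]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors. Running times count operations on real numbers.

### 2.3 Privacy definition

Two inputs are *neighbors* if they differ in one bit.

**Definition 1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. It is $\rho$-zCDP [2] if its output laws $P,P'$ on any two neighbors satisfy $\mathrm E_P[(dP/dP')^\lambda]\le e^{\lambda(\lambda+1)\rho}$ for all $\lambda>0$.*

We use the following facts from [2].

- The parameter $\rho$ adds under adaptive composition and does not increase under post-processing.
- Adding standard Gaussian noise to a vector of $\ell_2$-sensitivity $\Delta$ is $(\Delta^2/2)$-zCDP.
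- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

Throughout, $0<\epsilon\le1$. For $0<\delta\le1/2$ we put
$$\sigma=4\sqrt{\ln(1/\delta)}/\epsilon,$$
the noise scale of [18, Lemma 2]. By the last fact, $\sigma^{-2}$-zCDP implies $(\epsilon,\delta)$-differential privacy.

### 2.4 Johnson-Lindenstrauss transform

Given $n$ points, a Gaussian projection to $k=O(\alpha^{-2}\log(n/\zeta))$ dimensions preserves all squared distances within a factor $1\pm\alpha$ with probability $1-\zeta$ [16].

Apply [18, Theorem 2] with this $k$, take a union bound over pairs, and split the cross term by the AM-GM inequality. This shows that the noisy projection is $(\alpha,A)$-accurate with probability $1-\zeta$ for
$$A=O(\sigma^2\log(n/\zeta)/\alpha).\tag{1}$$
This is the bound we improve.

## 3 Construction and Usage of Privacy-Preserving Sketches

We first describe the algorithms, and then state and prove their guarantees.

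### 3.1 Algorithms for releasing inner products and recovering distances

Most of the work goes into a normalized problem. The input is a list $F=(f_1,\dots,f_n)$ of vectors in $\{\pm1\}^m$. On $\mathbb R^m$ we use
$$\langle f,g\rangle=\frac1m\sum_{a=1}^mf(a)g(a),\qquad\|f\|^2=\langle f,f\rangle.$$
Two lists are *$s$-neighbors at $i$* if they differ only in the $i$th vector and $\frac1m\sum_a|f_i(a)-f_i'(a)|\le s$. The goal is to release every $G_{hj}=\langle f_h,f_j\rangle$ to within $O(\gamma)$, where $1/\gamma$ is a positive integer, privately with respect to $s$-neighbors. We set
$$\Lambda=\ln(5n^4/\zeta).$$

We maintain a public prediction of $G$. We repeatedly select an entry that is predicted badly and correct the prediction. There are $O(n/\gamma^2)$ corrections, and each costs its two users about $(s/\gamma)^2$ in zCDP. If the corrections were spread evenly, every user would pay about $s^2/\gamma^4$. That is the cost we aim for.

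When a user $h$ has taken part in too many corrections, we replace $f_h$ by a proxy $y_h$ that has nearly the same inner products. The proxy is built by adding other users' vectors with a small step $\tau$. Its sensitivity to each contributor is then only $\tau s$, so $1/\tau^2$ uses of the proxy cost a contributor as much as one direct use. When these uses are spent, the proxy trains a successor with a much smaller step. Users who contribute too often are set aside, and the pairs among them are handled in a later phase.

#### 3.1.1 Private selection algorithm

A *query* $q$ is a real function of $F$. It comes with numbers $\Delta_i(q)$ such that $|q(F)-q(F')|\le\Delta_i(q)$ for $s$-neighbors at $i$. Each user $i$ has a secret random offset $g_i$, which is drawn once and shared by all calls to the following routine.

---
**Algorithm 1** SELECT

**Input:** A finite, possibly empty, set of queries; precision $\eta$.
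**Output:** One of the queries, or the stop symbol $\bot$.

1. Give query $q$ the score $q(F)-\sum_i\Delta_i(q)g_i$. Give $\bot$ the score $3\eta$.
2. Return an option with probability proportional to $\exp(\Lambda\cdot\text{score}/\eta)$.

---

#### 3.1.2 Choosing the parameters

Let
$$B=272/\gamma^2,\qquad\eta_*=26\gamma,\qquad\nu=\gamma^2/(6s\Lambda^{3/2}).$$
Each proxy has a *level* $\ell\ge0$. The level determines a charge $c_\ell$, a precision $\eta_\ell$, a step $\tau_\ell$, a limit $N_\ell$ on training steps, and a quota $Q_\ell$ of uses:
$$c_\ell=(6/5)^{2\ell},\quad\eta_\ell=\frac{\gamma}{\sqrt{c_\ell}},\quad\tau_\ell=\gamma\,16^{-c_\ell},\quad N_\ell=\Big\lfloor\frac1{\tau_\ell\eta_\ell}\Big\rfloor,\quad Q_\ell=\lceil\tau_\ell^{-2}\rceil.$$
Then $\tau_\ell\le\eta_\ell$ and $\sum_{\ell\ge1}\eta_\ell=5\gamma$. Since $\sqrt c\le2^{c/2}$ and $5.5\,c_{\ell+1}=7.92\,c_\ell$, we also have
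$$2^{c_{\ell+1}}N_{\ell+1}\le\gamma^{-2}2^{5.5c_{\ell+1}}\le\gamma^{-2}2^{8c_\ell}\le Q_\ell.\tag{2}$$
Inequality (2) lets the uses of one proxy pay for the training of the next.

#### 3.1.3 Private inner product algorithm

The algorithm runs in phases $t=1,2,\dots$ on a shrinking set $S$ of users. Each user $j$ has a *load* $L_j$, which is never reset. Each unordered pair of distinct users is *open* or *closed*. We use the following terms in phase $t$.

- User $j$ is *active* if $j\in S$ and $L_j<tB$.
- An ordered pair $(h,j)$ is *eligible* if $h\in S$, $j$ is active, and $\{h,j\}$ is open.
- To *record $(h,j)$ at precision $\eta$* is to close $\{h,j\}$ and secretly store the current value of $\langle y_h,f_j\rangle$, together with $\eta$.

Predictions come from a positive definite matrix $K$ indexed by $S$. With $v_{hj}=(e_h+e_j)/\sqrt2$, the prediction of $G_{hj}$ is $\pi_{hj}=v_{hj}^{\top}Kv_{hj}-2$.

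---
**Algorithm 2** PRIVATEINNERPRODUCTS

**Input:** $F$; parameters $s,\gamma,\zeta$.
**Output:** Estimates $\hat G_{hj}$ for all pairs.

1. Draw independent $g_i\sim N(0,\nu^2)$. Set $S:=\{1,\dots,n\}$, set all loads to $0$, and open all pairs.
2. For $t=1,2,\dots$, while $S\neq\emptyset$:
   - (a) Set $K:=2I$. For each $h\in S$ set $y_h:=f_h$, a proxy of level $0$.
   - (b) *Main loop.* Repeat at most $34|S|/\gamma^2$ times:
     - Call SELECT with precision $\eta_*$ on the queries $\xi(\langle y_h,f_j\rangle-\pi_{hj})$, for all eligible $(h,j)$ and $\xi=\pm1$. If it returns $\bot$, leave the loop. Otherwise let $(h,j,\xi)$ be the selection.
     - Record $(h,j)$ at precision $\eta_*$, and add $1$ to $L_j$.
     - With $v=v_{hj}$, set $K:=K+(e^{\xi\gamma/4}-1)\,Kvv^\top K/(v^\top Kv)$.
     - Let $\ell$ be the level of $y_h$. If this proxy has now appeared in $Q_\ell$ main-loop selections, run REFRESH$(h,\ell+1)$.
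   - (c) For every open pair $\{h,j\}$ with an active member, set $\hat G_{hj}:=\pi_{hj}$ and close the pair. Remove the active users from $S$.
3. For each pair recorded at precision $\eta$, let $\hat G_{hj}$ be the stored value plus independent $N(0,\eta^2/\Lambda^2)$ noise.

---
**Algorithm 3** REFRESH

**Input:** A user $h$ and a level $\ell\ge1$. The state of Algorithm 2 is shared.
**Output:** A new proxy for $h$.

1. Set $w:=0$.
2. Repeat at most $N_\ell$ times:
   - Call SELECT with precision $\eta_\ell$ on the queries $\xi\langle y_h-w,f_j\rangle$, for all $j$ with $(h,j)$ eligible and $\xi=\pm1$. If it returns $\bot$, leave the loop. Otherwise let $(j,\xi)$ be the selection.
   - Record $(h,j)$ at precision $\eta_\ell$, and add $c_\ell$ to $L_j$.
   - Replace $w$ by $w+\xi\tau_\ell f_j$, and clip each coordinate to $[-1,1]$.
3. Set $y_h:=w$, a proxy of level $\ell$.

---

The *transcript* is the sequence of labels $(h,j,\xi)$ and stop symbols returned by SELECT. It determines $S$, $K$, the loads, the levels and the open pairs. For a fixed transcript, every proxy is a deterministic function of $F$. The proxies themselves are never published.

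It remains to specify $\Delta_i(q)$. For the level-$0$ proxy $f_h$, let $\omega_i(f_h)=\mathbf 1[i=h]$. For a vector $w$ built by REFRESH at level $\ell$, finished or not, let $\omega_i(w)=\tau_\ell$ if $f_i$ has been added to it, and $\omega_i(w)=0$ otherwise.

A vector $f_i$ is added to $w$ at most once, because adding it closes $\{h,i\}$. Clipping is $1$-Lipschitz. So for a fixed transcript, replacing $f_i$ by $f_i'$ changes coordinate $a$ of $w$ by at most $\omega_i(w)|f_i(a)-f_i'(a)|$. Since $y_h$, $w$ and $f_j$ lie in $[-1,1]^m$, we may take
$$\Delta_i(q)=s\big(\omega_i(y_h)+\omega_i(w)+2\cdot\mathbf 1[i=j]\big),\tag{3}$$
with no $w$ term in the main loop. The same quantity bounds the change in the recorded value $\langle y_h,f_j\rangle$.

#### 3.1.4 Publishing and recovering distances

We reduce distances to the normalized problem with the parity hashing of Kushilevitz, Ostrovsky and Rabani [19]. For $r\ge0$, let $\zeta_r=\zeta/(8(r+1)^2)$ and $\Lambda_r=\ln(5n^4/\zeta_r)$.

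---
**Algorithm 4** PRIVATEDISTANCES

**Input:** $X$; $\zeta$; an integer $b_0\ge4$; precisions $\gamma_0,\gamma_1,\dots$, each the reciprocal of a positive integer.
**Output:** Matrices $\hat G^{(r)}$, which can be published.

For $b_r=2^rb_0$, $r=0,1,\dots$, up to and including the first $r$ with $b_r\ge8d$:

1. Draw $R_r=\lceil2\Lambda_r/\gamma_r^2\rceil$ independent uniformly random maps from the $d$ attributes to $b_r$ buckets.
2. Define $f_i\in\{\pm1\}^{R_rb_r}$, with one coordinate for each map and bucket. The coordinate is $-1$ exactly when $x_i$ has an odd number of ones in that bucket.
3. Let $\hat G^{(r)}$ be the output of Algorithm 2 on these vectors with parameters $2/b_r,\gamma_r,\zeta_r$.

---
**Algorithm 5** RECOVERDISTANCE

**Input:** The published matrices; users $i,j$.
**Output:** An estimate of $D_{ij}$.

1. Find the first $r$ with $\hat G^{(r)}_{ij}\ge1/2$. If there is none, output $0$.
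2. Output $\hat D_{ij}=\ln\hat G^{(r)}_{ij}/\ln(1-2/b_r)$.

---

Every selected query closes a pair, and Lemma 2 below bounds the number of phases. Algorithm 2 therefore makes $O(n^2)$ calls to SELECT and runs in polynomial time.

### 3.2 Formal privacy and utility guarantees

#### 3.2.1 Privacy guarantees

**Theorem 1.** *For every outcome of the random maps, Algorithm 4 is $\rho$-zCDP with*
$$\rho=\sum_r\frac{32000\,\Lambda_r^3}{b_r^2\gamma_r^4}.$$
*In particular, it is $(\epsilon,\delta)$-differentially private if $\rho\le\sigma^{-2}$.*

The proof uses three lemmas. The first says that a user pays only for the queries that are selected, and in proportion to their squared sensitivity to that user. It is a form of individual privacy charging, whose history is given in §6.

**Lemma 1.** *Consider a bounded number of calls to SELECT, in which the queries, their sensitivities, the precision and the decision to halt are determined by earlier outputs. The sums below run over the selected queries, each with the precision $\eta$ of its call.*

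1. *Suppose the offsets are independent $N(0,\nu^2)$, and $\sum(\Lambda\Delta_i(q)/\eta)^2\le V$ for every $i$ and every transcript. Then the transcript is $(2V+1/(2\nu^2))$-zCDP.*
2. *Suppose the offsets are independent Laplace variables of scale $\nu$, and $\sum\Lambda\Delta_i(q)/\eta\le U$ for every $i$ and every transcript. Then the transcript is $(2U+1/\nu,0)$-differentially private.*

*Proof.* Fix $s$-neighbors $F,F'$ at $i$. Let $P_g$ be the law of the transcript on $F$ with offsets $g$. Let $P'_g$ be its law on $F'$ with offsets $g+e_i$.

Fix a history, and let $p,p'$ be the two laws of the next output. The unnormalized weight of an option $q$ in the second run is $e^{-u_q}$ times its weight in the first, where $u_\bot=0$ and
$$u_q=\frac\Lambda\eta\big(q(F)-q(F')+\Delta_i(q)\big)\in\Big[0,\frac{2\Lambda\Delta_i(q)}\eta\Big].$$
Hence $p(q)/p'(q)=e^{u_q}\,\mathrm E_p[e^{-u}]$. Let $\lambda>0$ and $\kappa=\lambda(\lambda+1)/2$. The weighted AM-GM inequality and Lemma 6 (Appendix) give
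$$\mathrm E_p\big[(p/p')^\lambda e^{-\kappa u^2}\big]=\mathrm E_p[e^{\lambda u-\kappa u^2}]\,\big(\mathrm E_p[e^{-u}]\big)^\lambda\le\left(\frac{\mathrm E_p[e^{\lambda u-\kappa u^2}+\lambda e^{-u}]}{\lambda+1}\right)^{\lambda+1}\le1.$$

So the running product of the factors $(p/p')^\lambda e^{-\kappa u^2}$ is a supermartingale under $P_g$. On every transcript, the values $u^2$ of the outputs sum to at most $4V$. Therefore
$$\mathrm E_{P_g}[(P_g/P'_g)^\lambda]\le e^{4\kappa V}=e^{2\lambda(\lambda+1)V}.$$

Let $\varphi$ be the density of $g$. The joint laws $\varphi(g)P_g$ and $\varphi(g+e_i)P'_g$ have as marginals the true laws of the transcript on $F$ and on $F'$. For Gaussian offsets,
$$\mathrm E_\varphi[(\varphi(g)/\varphi(g+e_i))^\lambda]=e^{\lambda(\lambda+1)/(2\nu^2)}.$$
Multiplying the two bounds and passing to marginals proves part 1.

For part 2, $\mathrm E_p[e^{-u}]\le1$ gives $P_g/P'_g\le e^{2U}$, while $\varphi(g)/\varphi(g+e_i)\le e^{1/\nu}$. □

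The next lemma holds on every transcript, including those on which SELECT makes poor choices.

**Lemma 2.** *Algorithm 2 has at most $1+\log_{4/3}n\le\Lambda$ phases, and every final load is less than $\Lambda B$.*

*Proof.* Let $S_t$ be the set $S$ in phase $t$. At the start of that phase, define
$$W_t=\sum_{j\in S_t}2^{L_j/B-(t-1)}.$$
At that time every $j\in S_t$ has $L_j\ge(t-1)B$. Hence $|S_t|\le W_t$, and $W_1=n$.

During phase $t$ we follow the sum $\sum_{j\in S_t}2^{L_j/B-t}$, which starts at $W_t/2$. Only active users are charged, and their terms are less than $1$. By convexity, a charge $c$ raises the sum by at most
$$2^{c/B}-1\le(2^c-1)/B.$$
A main-loop selection thus adds at most $1/B$. By (2), a whole call REFRESH$(h,\ell+1)$ adds at most $Q_\ell/B$. That call is triggered by $Q_\ell$ main-loop selections, which trigger no other call.

The total increase is therefore at most $2/B$ per main-loop selection, and so at most $68|S_t|/(\gamma^2B)=|S_t|/4$. It follows that $W_{t+1}\le\frac34W_t$. If phase $t$ takes place, then $1\le W_t\le(3/4)^{t-1}n$, which bounds the number of phases.

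A user who leaves $S$ after phase $t$ has load less than $tB$ and is not charged again. □

**Lemma 3.** *Algorithm 2 is $(8000\,s^2\Lambda^3/\gamma^4)$-zCDP with respect to $s$-neighbors.*

*Proof.* Fix a user $i$ and a transcript. We bound the sum of $(\gamma/\eta)^2(\Delta_i(q)/s)^2$ over the selected queries. The factor $(\gamma/\eta)^2$ is at most $1$ in the main loop, and it equals $c_\ell$ while a level-$\ell$ proxy is being built.

At most one term of (3) is nonzero. Indeed, a user $i\ne h$ can contribute to only one proxy of $h$, and does so only by closing $\{h,i\}$. The user $h$ appears only through the level-$0$ proxy. There are thus three kinds of contribution.

*User $i$ is the tested user $j$.* The contribution is at most four times the load added by this selection. These contributions total at most $4L_i$.

*User $i$ belongs to a proxy of level $\ell\ge1$.* That proxy appears in at most $N_\ell$ selections while it is built, in at most $Q_\ell$ main-loop selections, and in at most $N_{\ell+1}$ selections while its successor is built. We have $\tau_\ell^2N_\ell\le1$ and $\tau_\ell^2Q_\ell\le2$. With (2), the contribution is at most
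$$\tau_\ell^2\big(c_\ell N_\ell+Q_\ell+c_{\ell+1}N_{\ell+1}\big)\le c_\ell+2+2\le5c_\ell.$$
Joining the proxy added $c_\ell$ to $L_i$. So these contributions total at most $5L_i$.

*User $i$ is its own level-$0$ proxy.* This contributes at most $Q_0+c_1N_1\le2Q_0=512/\gamma^2\le2B$ per phase.

By Lemma 2, the sum is at most $11\Lambda B$. Hence Lemma 1 applies with
$$V=3000\,s^2\Lambda^3/\gamma^4\ge(\Lambda s/\gamma)^2\cdot11\Lambda B.$$

Now condition on the transcript and multiply each recorded value by its $\Lambda/\eta$. The resulting vector has $\ell_2$-sensitivity at most $\sqrt V$, and step 3 adds standard Gaussian noise to it. By composition, the total zCDP parameter is at most
$$2V+\frac1{2\nu^2}+\frac V2=7518\,\frac{s^2\Lambda^3}{\gamma^4}.\qquad\square$$

*Proof of Theorem 1.* Flipping one bit of $x_i$ flips one coordinate of $f_i$ for each random map. Neighboring inputs therefore give $(2/b_r)$-neighbors at scale $r$. Apply Lemma 3 and compose over the scales. □

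#### 3.2.2 Utility guarantees

We first analyze the normalized problem, then the decoding step.

**Lemma 4.** *With probability at least $1-\zeta$, Algorithm 2 satisfies $|\hat G_{hj}-G_{hj}|\le155\gamma$ for all $h\ne j$.*

*Proof.* At most $\binom n2$ calls to SELECT return a query. Each remaining call ends a refresh or a main loop, and each refresh follows a main-loop selection. With Lemma 2, there are at most $2n^2$ calls. Each has at most $2n^2$ options, so it returns an option scoring more than $\eta$ below the maximum with probability at most $2n^2e^{-\Lambda}$.

The algorithm also draws at most $n^2$ Gaussian variables. Each exceeds $\sqrt{2\Lambda}$ standard deviations in absolute value with probability at most $2e^{-\Lambda}$. All these events together have probability at most $5n^4e^{-\Lambda}=\zeta$. Assume that none occurs.

**Claim 1.** *If a call with precision $\eta$ returns a query $q$, then $q(F)\ge\eta$. If it returns $\bot$, then $q(F)\le5\eta$ for all its queries.*

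Level $\ell+1$ is reached only if $Q_\ell\le34n/\gamma^2$. This implies $2^{8c_\ell}\le34n$, and hence $c_{\ell+1}\le\Lambda$. So every precision used is at least $\eta_{\min}=\gamma/\sqrt\Lambda$.

The weights $\omega_i$ of a vector of level $\ell\ge1$ sum to at most $N_\ell\tau_\ell\le1/\eta_\ell$. At level $0$ they sum to $1$. By (3),
$$\Big|\sum_i\Delta_i(q)g_i\Big|\le\frac{4s}{\eta_{\min}}\,\nu\sqrt{2\Lambda}\le\eta_{\min}.$$
Thus the score of each query is within $\eta$ of $q(F)$. A returned query scores at least $2\eta$, and if $\bot$ is returned then every query scores at most $4\eta$. The claim follows.

**Claim 2.** *At all times, every eligible pair $(h,j)$ satisfies $|\langle y_h,f_j\rangle-G_{hj}|\le25\gamma$.*

Consider REFRESH$(h,\ell)$, and let $y$ be the old proxy. Clipping does not increase the distance to $y\in[-1,1]^m$. By Claim 1, each step therefore lowers $\|y-w\|^2$ by at least
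$$2\tau_\ell\eta_\ell-\tau_\ell^2\ge\tau_\ell\eta_\ell.$$
Initially $\|y-w\|^2\le1$. If all $N_\ell$ steps are taken, then at the end $\|y-w\|^2<\tau_\ell\eta_\ell\le\eta_\ell^2$, and we apply the Cauchy-Schwarz inequality. Otherwise the loop ends with $\bot$, and we apply Claim 1. In both cases $|\langle y-w,f_j\rangle|\le5\eta_\ell$ for every $j$ such that $(h,j)$ is still eligible.

Within a phase, the set of eligible pairs only shrinks. A pair that is eligible now was therefore eligible at the end of every earlier refresh in the phase. The errors add up to at most $5\sum_{\ell\ge1}\eta_\ell=25\gamma$.

**Claim 3.** *Every main loop ends with $\bot$.*

Let $M=I+(G_{hj})_{h,j\in S}$. Then $M\succeq I$ and $\operatorname{tr}M=2|S|$. Consider the potential
$$\Phi(K)=\operatorname{tr}(K^{-1}M)+\ln\det K.$$
Initially $\Phi=(1+\ln2)|S|$. Applying $x-\ln x\ge1$ to the eigenvalues of $K^{-1}M$ gives $\Phi\ge|S|+\ln\det M\ge|S|$.

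Consider a selection $(h,j,\xi)$. Put $v=v_{hj}$, $p=v^\top Kv$ and $\mu=\gamma/4$. The update keeps $K$ positive definite and multiplies $\det K$ by $e^{\xi\mu}$. By the Sherman-Morrison formula, it adds $(e^{-\xi\mu}-1)vv^\top/p$ to $K^{-1}$. So $\Phi$ changes by
$$\xi\mu+(e^{-\xi\mu}-1)\,\theta,\qquad\text{where }\theta=v^\top Mv/p.$$

We have $v^\top Mv=2+G_{hj}\in[1,3]$. Claims 1 and 2 give
$$\xi(v^\top Mv-p)=\xi(G_{hj}-\pi_{hj})\ge26\gamma-25\gamma=\gamma.$$
Hence $\theta^\xi\ge1+\gamma/3\ge e^\mu$. For either sign, the change in $\Phi$ is at most
$$\xi\mu+1-e^{\xi\mu}\le-\mu^2/3=-\gamma^2/48.$$
There are thus at most $48\ln2\cdot|S|/\gamma^2<34|S|/\gamma^2$ updates, which proves the claim.

We can now bound the errors. After step 2(c), both members of every open pair remain in $S$, so every pair eventually receives an estimate. By Claims 1–3, a pair closed in step 2(c) has error at most $5\eta_*+25\gamma=155\gamma$. A recorded pair was eligible when it was selected, so its stored value has error at most $25\gamma$. The noise added to it is at most $\eta\sqrt{2/\Lambda}\le26\gamma$. □

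Write $\kappa_r(D)=(1-2/b_r)^D$.

**Lemma 5.** *Suppose that $|\hat G^{(r)}_{ij}-\kappa_r(D_{ij})|\le E_r\le1/4$ at every scale. Then Algorithm 5 uses a scale $r$ with $b_r\le\max(b_0,16D_{ij})$, and $|\hat D_{ij}-D_{ij}|\le2E_rb_r$.*

*Proof.* Let $D=D_{ij}$, and note that $\kappa_r(D)\ge1-2D/b_r$. At the last scale $\kappa_r(D)\ge3/4$, so some scale passes the test. Let $r$ be the first.

If $r>0$, then $\kappa_{r-1}(D)<3/4$. This gives $b_{r-1}<8D$, and so $b_r<16D$.

At scale $r$, both $\hat G^{(r)}_{ij}$ and $\kappa_r(D)$ are at least $1/4$. Their logarithms therefore differ by at most $4E_r$. Divide by $|\ln(1-2/b_r)|\ge2/b_r$. □

**Theorem 2.** *Let $0<\epsilon\le1$, $0<\delta,\zeta\le1/2$ and $0<\alpha\le1$. Each of the following guarantees is achieved, on every input and with probability at least $1-\zeta$, by an $(\epsilon,\delta)$-differentially private algorithm. The running time is polynomial in $n,d,1/\alpha,\sigma$ and $\log(1/\zeta)$.*

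1. *The estimates are $(\alpha,A)$-accurate with*
$$A=O\!\left(\frac{\sigma\log^{3/2}(n/\zeta)}\alpha\right).$$
2. *The same guarantee holds with $\hat D_{ij}=\|z_i-z_j\|_2^2$, where $z_1,\dots,z_n\in\mathbb R^k$ are published sketches and $k=O(\alpha^{-2}\log(n/\zeta))$.*
3. *Let $J=\lceil\log_2(16d)\rceil$ and $A_0=\sigma\sqrt J\log^{3/2}(nJ/\zeta)$. For all pairs,*
$$|\hat D_{ij}-D_{ij}|=O\big(\sqrt{A_0D_{ij}}+A_0\big).$$
*Consequently $\sqrt{\max(\hat D_{ij},0)}$ is within $O(\sqrt{A_0})$ of $\|x_i-x_j\|_2$.*

*Proof.* Fix a scale $r$ and a pair $i,j$. Each of the $D_{ij}$ differing attributes falls in a given bucket independently with probability $1/b_r$. So each coordinate product $f_i(a)f_j(a)$ has mean $\kappa_r(D_{ij})$.

Grouping the coordinates by random map writes $\langle f_i,f_j\rangle$ as an average of $R_r$ independent variables in $[-1,1]$. By Hoeffding's inequality and a union bound, all these inner products are within $\gamma_r$ of their means, except with probability $n^2e^{-\Lambda_r}\le\zeta_r$.

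Combine this with Lemma 4. Except with probability $2\sum_r\zeta_r\le\zeta/2$,
$$|\hat G^{(r)}_{ij}-\kappa_r(D_{ij})|\le156\gamma_r\qquad\text{for all }r\text{ and all }i\ne j.\tag{4}$$
Assume that (4) holds.

**Part 1.** Take every $\gamma_r$ equal to $\gamma=1/\lceil50000/\alpha\rceil$, and let
$$b_0=\Big\lceil\sigma\gamma^{-2}\Big(32000\sum_{r\ge0}4^{-r}\Lambda_r^3\Big)^{1/2}\Big\rceil.$$
Theorem 1 gives privacy. Since $\Lambda_r=\Lambda_0+2\ln(r+1)$, we have $b_0=O(\sigma\alpha^{-2}\log^{3/2}(n/\zeta))$. Lemma 5 with $E_r=\alpha/320$ gives
$$|\hat D_{ij}-D_{ij}|\le\frac\alpha{10}D_{ij}+A',\qquad A'=\frac{\alpha b_0}{160}.\tag{5}$$

**Part 2.** We post-process the estimates of part 1. Find vectors $u_1,\dots,u_n$, each of squared length at most $2d$, whose squared distances $U_{ij}$ satisfy
$$|U_{ij}-\hat D_{ij}|\le\frac\alpha{10}U_{ij}+2A'.$$
This is a bounded semidefinite program. By (5), the vectors $x_i$ satisfy these constraints with slack at least $1$, so a solution can be found in polynomial time. If none is found, publish zeros.

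Adding the constraint to (5) and rearranging gives $|U_{ij}-D_{ij}|\le\frac\alpha4D_{ij}+4A'$. Let $z_i$ be the image of $u_i$ under a Johnson-Lindenstrauss projection with distortion $\alpha/2$ and failure probability $\zeta/2$. Then
$$\big|\|z_i-z_j\|_2^2-D_{ij}\big|\le\frac\alpha2U_{ij}+|U_{ij}-D_{ij}|\le\alpha D_{ij}+6A'.$$

**Part 3.** There are at most $J$ scales. Take
$$b_*=\big\lceil\sigma(32000\,J\Lambda_J^3)^{1/2}\big\rceil=O(A_0),\qquad b_0=624^2\,b_*,\qquad\gamma_r=1/\big\lfloor\sqrt{b_r/b_*}\big\rfloor.$$
Then $b_r\gamma_r^2\ge b_*$, so Theorem 1 gives privacy. Also $156\gamma_r\le1/4$ and $\gamma_r\le2\sqrt{b_*/b_r}$. Lemma 5 bounds the error by
$$624\sqrt{b_*\max(b_0,16D_{ij})}=O\big(\sqrt{A_0D_{ij}}+A_0\big).$$
For the last assertion, use $|\sqrt a-\sqrt D|\le|a-D|/\sqrt D$ when $D\ge A_0$, and $|\sqrt a-\sqrt D|\le\sqrt{|a-D|}$ otherwise. □

#### 3.2.3 Guarantees under pure differential privacy

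With more slowly growing quotas, the construction also works for $\delta=0$.

**Theorem 3.** *There is a polynomial-time $(\epsilon,0)$-differentially private algorithm that satisfies parts 1 and 2 of Theorem 2 with $A=O(\log^6(n/\zeta)/(\alpha^3\epsilon))$.*

*Proof.* In Algorithm 2, keep $B$ and $\Lambda$, and use
$$c_\ell=1,\quad\eta_\ell=\gamma,\quad\tau_\ell=\gamma2^{-\ell},\quad N_\ell=2^\ell/\gamma^2,\quad Q_\ell=2N_{\ell+1},\quad\eta_*=11\Lambda\gamma.$$
Let the offsets be Laplace of scale $\nu=\gamma^2/(4s\Lambda)$. Let the noise in step 3 be Laplace of scale $\eta/\Lambda$. The inequality $2^{c_{\ell+1}}N_{\ell+1}\le Q_\ell$ still holds, and hence so does Lemma 2.

*Privacy.* We have $\tau_\ell(N_\ell+Q_\ell+N_{\ell+1})=7/\gamma$ and $Q_0+N_1=6/\gamma^2$. The three cases in the proof of Lemma 3 now give
$$\sum\Delta_i(q)/s\le2L_i+7L_i/\gamma+6\Lambda/\gamma^2\le10\Lambda B/\gamma.$$
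Every precision is at least $\gamma$, so part 2 of Lemma 1 applies with $U=2720\,s\Lambda^2/\gamma^4$. Step 3 is a Laplace mechanism with privacy parameter at most $U$. The total is $3U+1/\nu=O(s\Lambda^2/\gamma^4)$.

*Utility.* We follow Lemma 4. A Laplace variable exceeds $\Lambda$ times its scale in absolute value with probability $e^{-\Lambda}$, so the same union bound applies. Since $\sum_i\Delta_i(q)\le4s/\gamma$, the offsets move each score by at most $\gamma$, and Claim 1 holds.

Level $\ell\ge1$ is reached only if $2^{\ell+1}\le34n$, so $\ell\le2\Lambda$. Claim 2 therefore holds with $10\Lambda\gamma$ in place of $25\gamma$. Claim 3 holds because $\eta_*-10\Lambda\gamma\ge\gamma$. The noise in step 3 is at most $\eta_*$. So every error is at most $5\eta_*+10\Lambda\gamma=65\Lambda\gamma$.

*Scales.* In Algorithm 4, take $\gamma_r=1/\lceil21120\Lambda_r/\alpha\rceil$. The left side of (4) is then at most $66\Lambda_r\gamma_r\le\alpha/320$, so (5) holds. The total privacy parameter is
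$$\sum_rO\big(\Lambda_r^6/(\alpha^4b_r)\big)=O\big(\Lambda_0^6/(\alpha^4b_0)\big).$$
This is at most $\epsilon$ for some $b_0=O(\Lambda_0^6/(\alpha^4\epsilon))$. The post-processing in part 2 is unchanged. □

## 4 Alternative Approaches

We compare Theorem 2 with separately computed sketches, with output and input perturbation, and finally with arbitrary private algorithms.

### 4.1 Sketching each user separately

Call a release *separable* if it consists of a public random string $R$, independent of $X$, and one message per user. The $i$th message is computed from $x_i$, $R$ and independent private coins. The methods of [18, 24, 26] and randomized response are all separable.

McGregor et al. [21] proved lower bounds for Hamming distance in the related two-party model. The following short argument, based on Enflo's inequality [8], gives the dependence on small $\epsilon$ that our comparison needs.

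**Proposition 1.** *Suppose a separable $(\epsilon,\delta)$-differentially private release yields $(1/2,A)$-accurate estimates with probability at least $9/10$ on every input. Then*
$$A\ge\tfrac14\min\big(d,\lfloor1/(4\epsilon^2+16\delta)\rfloor\big).$$

*Proof.* Let $m$ be the minimum in the statement, and assume $m\ge1$. Set all but the first $m$ attributes to zero. For $x\in\{0,1\}^m$, let $\Psi(x)$ be the square root of the joint density of $R$ and the first message when $x_1=x$. Densities are taken with respect to a common dominating measure.

By Lemma 7 (Appendix), $\|\Psi(x)-\Psi(x')\|_{L_2}^2\le\epsilon^2+4\delta$ whenever $x,x'$ differ in one bit. Let $x$ be uniform and $\bar x$ its complement. Fourier expansion on the cube gives
$$\mathrm E\|\Psi(x)-\Psi(\bar x)\|_{L_2}^2=4\sum_{|T|\text{ odd}}\|\hat\Psi(T)\|_{L_2}^2\le4\sum_T|T|\,\|\hat\Psi(T)\|_{L_2}^2=\sum_{a=1}^m\mathrm E\|\Psi(x)-\Psi(x\oplus e_a)\|_{L_2}^2\le\frac14.$$

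Total variation distance is at most the $L_2$ distance between root densities. So for some $x$, the laws for $x$ and $\bar x$ are within total variation distance $1/2$. Give every other user the vector $x$. The full releases for $x_1=x$ and $x_1=\bar x$ are then also within distance $1/2$.

In the first case $D_{12}=0$, and in the second $D_{12}=m$. If $A<m/4$, the event $\hat D_{12}\le A$ has probability at least $9/10$ in the first case and at most $1/10$ in the second. This is a contradiction. □

Thus, for $\delta\le\epsilon^2$ and $d\ge\epsilon^{-2}$, no choice of projection, noise or decoder removes the quadratic dependence in (1) from a separable method.

### 4.2 Direct noise addition and randomized response

Adding Gaussian noise to the distance matrix gives maximum error $O(\sigma\sqrt{n\log n})$. Randomized response gives $O(\sqrt{d\log n}/\epsilon^2)$. Both bounds follow from [18, §4].

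Projecting a noisy Gram matrix onto the set of valid Gram matrices [5] gives root-mean-square error $O(\sqrt{\sigma d})$ in our model. Up to logarithmic factors and an additive $\tilde O(\sigma)$, part 3 of Theorem 2 obtains this for every pair, with $D_{ij}$ in place of $d$. Direct noise addition remains preferable when there are few users relative to the distances of interest.

### 4.3 Comparison with arbitrary private algorithms

The next bound is a reconstruction argument in the style of Dinur and Nissim [6].

**Theorem 4.** *Let $\delta\le\epsilon/100$, $n^{-1/16}\le70\alpha\le1/2$ and $d\ge\ln n/(\alpha^2\epsilon)$. Suppose an $(\epsilon,\delta)$-differentially private algorithm is $(\alpha,A)$-accurate with probability at least $9/10$ on every input. Then $A=\Omega(\log n/(\alpha\epsilon))$.*

*Proof.* Let $H$ be the largest power of two not exceeding $(70\alpha)^{-2}$, so that $4\le H\le n^{1/8}$. Put $u=\lfloor\frac14\log_2n\rfloor$, $m=uH$ and $T=\lfloor1/\epsilon\rfloor$. Then $Tm\le d$.

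Evaluate each polynomial of degree at most $3$ over $\mathrm{GF}(H)$ at all points, and apply a balanced map to $\{\pm1\}$. This gives a list of $H^4$ vectors $\theta\in\{\pm1\}^H$. A uniformly chosen member has four-wise independent uniform coordinates. Our *test vectors* are $(\xi_1\theta,\dots,\xi_u\theta)\in\{\pm1\}^m$, for all $\theta$ in the list and all signs $\xi_1,\dots,\xi_u$. There are at most $2^uH^4\le n^{3/4}\le n-1$ of them.

Suppose $z,z'\in\{\pm1\}^m$ differ in $k$ places, of which $k_a$ lie in block $a$. Let $Y_a$ be the dot product of block $a$ of $z-z'$ with a random $\theta$. Then $\mathrm EY_a^2=4k_a$ and $\mathrm EY_a^4\le3(\mathrm EY_a^2)^2$. Hölder's inequality gives
$$\mathrm E|Y_a|\ge2\sqrt{k_a/3}\ge2k_a/\sqrt{3H}.$$
Sum over the blocks, and choose first $\theta$ and then the signs. We obtain a test vector $q$ with
$$(z-z')\cdot q\ge2k/\sqrt{3H}.\tag{6}$$

Encode a sign vector as bits, repeat each bit $T$ times, and pad with zeros. Give user $1$ the encoding of a uniformly random $z$. Give the other users the encodings of all the test vectors, with repetitions if needed. The squared distance from user $1$ to test $q$ is $T(m-z\cdot q)/2\le Tm$.

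Assume that $A\le\alpha Tm$. With probability at least $9/10$, all these distances are estimated to within $2\alpha Tm$. The attacker outputs any $z'$ whose distances agree with the estimates to this accuracy, or an arbitrary vector if there is none. When the estimates are accurate, $(z-z')\cdot q\le8\alpha m$ for all tests. By (6),
$$k\le4\sqrt3\,\alpha\sqrt H\,m\le m/10.$$
So the expected fraction of wrongly guessed signs is at most $1/5$.

Changing one sign of $z$ changes $T$ bits. By group privacy, each sign therefore satisfies $\Pr[\text{right}]\le e\Pr[\text{wrong}]+eT\delta$. Hence
$$\Pr[\text{wrong}]\ge\frac{1-e/100}{1+e}>\frac14,$$
a contradiction. We conclude that $A>\alpha TuH=\Omega(\log n/(\alpha\epsilon))$. □

In this range of parameters, and for $\zeta=1/10$, parts 1 and 2 of Theorem 2 are optimal up to a factor $O(\sqrt{\log n\,\log(1/\delta)})$.

## 5 Discussion

### 5.1 Applications

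**Segmentation and nearest neighbors:** The sketches $z_i$ are ordinary Euclidean points, so any distance-based algorithm can run on them at no further privacy cost. For example, let $D$ be the squared distance from a user to its nearest neighbor. For $\alpha<1$, the nearest sketch belongs to a user at true squared distance at most $((1+\alpha)D+2A)/(1-\alpha)$.

**Two-way marginals:** Transpose $X$ and read it as $d$ records with $n$ binary attributes. Our privacy notion then becomes the per-attribute privacy of [11]. Apply Lemmas 3 and 4 with $f_i=2x_i-\mathbf 1$ and $s=2/d$, adding one constant vector to obtain the one-way marginals as well. Under $\rho$-zCDP, this releases all two-way marginals with maximum error
$$O\big(\rho^{-1/4}d^{-1/2}\log^{3/4}(n/\zeta)\big).$$
Theorem 12 of [11] gives $O(\rho^{-1/4}d^{-1/2}\log^{1/2}n)$ for the worst average over $\lfloor n/2\rfloor$ disjoint pairs, and the authors ask for a maximum-error bound. Our bound answers that question for two-way marginals, in polynomial time, with an extra factor $\log^{1/4}n$.

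### 5.2 Limitations

#### 5.2.1 Utility Limitations

The gain is in the dependence on $\epsilon$. For constant $\epsilon$ we claim no improvement over the best separable sketches. Our constants are large and have not been optimized. The estimates are not unbiased, whereas those of [18] are. We treat Boolean data only.

#### 5.2.2 Privacy Limitations

The guarantee protects single attributes, and small groups of attributes through group privacy. It does not hide that two users are similar. The curator must see all the vectors, so users cannot compute their own sketches. Proposition 1 shows that some coordination of this kind is unavoidable.

## 6 Related Work

The model and the bound we improve are due to Kenthapadi et al. [18]. Stausholm [26] combines sparse projections with Laplace noise. Pagh and Stausholm [24] apply randomized response to the parity sketch of [19]. Blocki et al. [1] show that a secret projection can itself provide privacy for cut and variance queries.

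The closest results for a central curator are those of Ghazi et al. [11] and Cohen-Addad et al. [5], discussed in §5.1 and §4.2. Razeghi and Rahimi [25] also release Gram matrices by perturbation and projection, with bounds in Frobenius norm.

Several parts of our construction are borrowed.

- Privately finding a badly predicted query and passing it to an online learner is the approach of Hardt and Rothblum [14] and of Gupta, Roth and Ullman [13]. Fitzsimons [10] also updates from signed selections alone.
- SELECT is the exponential mechanism [22]. Shifting its offsets is the threshold argument of the sparse vector technique [7].
- Charging individuals only for the outputs that involve them appears in Gupta et al. [12], Kaplan, Mansour and Stemmer [17], Cohen and Lyu [4], and Liu et al. [20]. Feldman and Zrnic [9] developed individual Rényi accounting. Lemma 1 is the version of these ideas that we need.
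- The update of $K$ is log-determinant online metric learning [15]. Christiano [3] and Moridomi, Hatano and Takimoto [23] showed that this potential gives regret bounds with no logarithmic factor for sparse losses.
- A single call to REFRESH is the boosting argument of Trevisan, Tulsiani and Vadhan [27], which imitates a bounded function by a clipped combination of test functions.

To our knowledge, the chain of proxies with decreasing sensitivity and the load analysis of Lemmas 2 and 3 are new.

## 7 Conclusion and Future Work

At relative error $\alpha$, the additive error needed to release all pairwise squared distances between bit vectors is $1/(\alpha\epsilon)$, up to logarithmic factors and in the range of Theorem 4. It is achieved in polynomial time by low-dimensional Euclidean sketches. Sketches computed one user at a time cannot achieve it.

Three questions remain open. The first is the exact logarithmic factor. The phases of Algorithm 2 cost a factor $\sqrt{\log n}$, and we do not know whether that is necessary. The second is whether pure differential privacy allows $1/\alpha$ in place of the $1/\alpha^3$ in Theorem 3. The third is whether proxies give maximum-error bounds for general workloads under per-attribute privacy.

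## A Appendix

**Lemma 6.** *For $\lambda>0$ and $u\ge0$, we have $e^{\lambda u-\lambda(\lambda+1)u^2/2}+\lambda e^{-u}\le\lambda+1$.*

*Proof.* Let $\psi(u)=\ln(1+\lambda-\lambda e^{-u})$. Then $\psi(0)=0$ and $\psi'(0)=\lambda$. For $u\ge0$,
$$\psi''(u)=-\frac{\lambda(\lambda+1)e^{-u}}{(1+\lambda-\lambda e^{-u})^2}\ge-\lambda(\lambda+1).$$
Hence $\psi(u)\ge\lambda u-\lambda(\lambda+1)u^2/2$. Exponentiating gives the claim. □

**Lemma 7.** *Let $\epsilon\le1$. Let $p,p'$ be the densities of two laws that satisfy the $(\epsilon,\delta)$ inequality of Definition 1 in both directions. Then $\int(\sqrt p-\sqrt{p'})^2\le\epsilon^2+4\delta$.*

*Proof.* Where $p\ge p'$, we have $\sqrt p-\sqrt{p'}\le(\sqrt p-e^{\epsilon/2}\sqrt{p'})_++(e^{\epsilon/2}-1)\sqrt{p'}$. Therefore
$$(\sqrt p-\sqrt{p'})^2\le2(p-e^\epsilon p')_++2(e^{\epsilon/2}-1)^2\min(p,p').$$
The symmetric bound holds where $p<p'$. By hypothesis, each of $(p-e^\epsilon p')_+$ and $(p'-e^\epsilon p)_+$ integrates to at most $\delta$. Also $\int\min(p,p')\le1$. The total is at most $4\delta+2(e^{\epsilon/2}-1)^2\le4\delta+\epsilon^2$. □
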